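# Exact Volume Measures and Rank-One Updates of Matrix Powers

Claude

*Autonomous unpublished manuscript*

## Abstract

Wolkowicz proposed selecting a quasi-Newton update $B$ by the volume of the ellipsoid $\|Bx\|\le 1$. After relaxing this ellipsoid to $x^TBx\le1$, he obtained the symmetric rank-one (SR1) update and its optimally conditioned sized versions. We ask which ellipsoids lead to rank-one updates.

For the ellipsoids $x^TB^px\le 1$ with $1\le p\le2$, the minimum volume problem, when feasible, has a unique solution. This solution is the greatest feasible matrix in the Loewner order, and its $p$-th power differs from that of the current matrix by rank at most one. The sized problem has the same rank-one structure. For every other $p>0$ the rank-one property fails for some data.

For the unrelaxed case $p=2$ we give a feasibility test and a formula for the update, using one spectral factorization. The sized update requires, in addition, a concave maximization in one variable.

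Finally, we consider the ellipsoids $x^Tf(B)x\le1$, where $f$ is a bijection of $[0,\infty)$ with a positive continuous derivative on $(0,\infty)$, and we allow any number $k$ of secant equations. The Loewner property and the rank-$k$ property each hold for all feasible data if and only if $f$ is operator convex.

**Keywords:** Least-change Secant Methods, Symmetric Rank-one Update, Sizing, Volume of Ellipsoid, Operator Convexity, Loewner Matrix, Spectral Factorization.

**Short Title:** Rank-One Updates of Matrix Powers.

## 1 Introduction

This paper determines when a volume measure of least change produces an update of rank-one type.

A secant method for unconstrained minimization holds a symmetric positive definite (s.p.d.) Hessian approximation $B_c$, with inverse $H_c$. After a step $s$ with gradient change $y$, it selects an s.p.d. matrix $B=B_+$ with $Bs=y$. We assume $n\ge2$ and $y^Ts>0$. Matrices are real, $\preceq$ is the Loewner order, $\lambda_1$ is the largest eigenvalue, $\dagger$ is the Moore–Penrose inverse, and $\circ$ is the entrywise product. Orthogonality of matrices refers to the trace inner product.

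Many updates are minimizers of a measure. Trace and determinant measures give the BFGS and DFP updates [1] and their sized versions [2]. Dual problems and Bregman divergences are treated in [3, 4].

Wolkowicz [5] introduced measures based on volume. The search directions that $B$ produces from gradients in the unit ball fill the ellipsoid $\|Bx\|\le1$. He asked for the smallest such ellipsoid containing the current one, with the radius either fixed or free. These problems are the case $p=2$ of

$$\max\{\det B:\ B \text{ s.p.d.},\ Bs=y,\ B^p\preceq B_c^p\} \tag{P$_p$}$$

and

$$\min\{\sigma_p(B):\ B\text{ s.p.d.},\ Bs=y\},\qquad \sigma_p(B)=\frac{\lambda_1(H_c^pB^p)^{1/p}}{\det(H_cB)^{1/n}}. \tag{S$_p$}$$

In particular, $\sigma_2(B)$ is the singular value measure $s(H_cB)$ of [5]. The problems for inscribed ellipsoids follow on exchanging $B,s$ with $B^{-1},y$, so we do not state them separately.

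For $p=2$, only the attainment of the optimum is shown in [5]. The problems solved there are the relaxations with $p=1$. Problem (P$_1$) gives the SR1 update, and (S$_1$) gives a sized SR1 update of [6, 7]. We know of no later solution for $p=2$. The two cases can be far apart: in Example 3.2 the solution of (S$_1$) is arbitrarily bad for $\sigma_2$.

Is the rank-one structure an artifact of the relaxation? We show that it is not, provided that one looks for it in $B^p$ rather than in $B$. It holds precisely for $1\le p\le2$, so the two ellipsoids of [5] are the ends of the valid range. The underlying reason is operator convexity, which turns out to be characterized by this property of secant updates.

Several ingredients are classical.

- The case $p=1$ of the Loewner property is Krein's extremal extension, or the shorted operator [8, 9].
- Monotone iteration is a standard way to find maximal solutions of matrix equations, e.g. [10].
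- For $p=2$ we reduce the problem to the Kalman–Yakubovich–Popov (KYP) inequality. Its frequency test and extremal solutions are well known [11, 12], and the new step there is the reduction. The related Riccati equation for updating a matrix square root appears in [13]. Symmetric solutions of $Bs=y$ with least unweighted norm are found in [14].
- The converse uses the description of operator convexity by Loewner matrices due to Bhatia and Sano, Uchiyama, and Hiai and Sano; see [15, 16].

Our results concern a single update. We make no claim about the convergence of the resulting methods.

Section 2 constructs the greatest update for operator convex $f$. Section 3 solves the case $p=2$. Section 4 shows that operator convexity is necessary. Section 5 shows that, for powers outside $[1,2]$, one secant equation already gives a counterexample.

## 2 Volume and the Greatest Update

Call $f$ *admissible* if it is a homeomorphism of $[0,\infty)$ onto itself and is $C^1$, with $f'>0$, on $(0,\infty)$. Given $B_c$ s.p.d. and $n\times k$ matrices $S,Y$, let

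$$\mathcal F=\{B\succeq0:\ BS=Y,\ f(B)\preceq f(B_c)\}. \tag{2.1}$$

This set is compact. The last constraint says that the ellipsoid $x^Tf(B)x\le1$ contains the current one. We call the data *feasible* if $\mathcal F$ contains an s.p.d. matrix. For feasible data, a maximizer of $\det f(B)$ over $\mathcal F$ is called *volume-optimal*. An element of a set is *greatest* if it dominates every element of the set in the Loewner order.

We start with the known linear case, which is the block SR1 update.

**Lemma 2.1** *Let $G$ be symmetric, and suppose that some symmetric $A$ satisfies $AS=Y$ and $A\preceq G$. Then*

$$U(G)=G-V(S^TV)^\dagger V^T,\qquad V=GS-Y,$$

*is the greatest such matrix, and $G-U(G)$ has rank at most $k$.*

**Proof.** Put $\Delta=G-A\succeq0$, so that $V=\Delta S$. Then $G-U(G)=\Delta^{1/2}\Pi\Delta^{1/2}$, where $\Pi$ is the orthogonal projection onto the range of $\Delta^{1/2}S$. Hence $A\preceq U(G)\preceq G$ and $U(G)S=Y$. The matrix $U(G)$ does not depend on $A$. □

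It follows that $G\preceq G'$ implies $U(G)\preceq U(G')$ whenever the lemma applies to $G$.

We use these facts from [17, Chapter V]. The functions $t/(\lambda+t)$, $\lambda>0$, and $t^\theta$, $0<\theta\le1$, are operator monotone on $[0,\infty)$. The function $t^p$ is operator convex for $1\le p\le2$. If $f$ is admissible and operator convex, then $f(t)/t$ is operator monotone, and so

$$f(t)=\alpha t+\beta t^2+\int_{(0,\infty)}\frac{\lambda t^2}{\lambda+t}\,d\mu(\lambda), \tag{2.2}$$

where $\alpha,\beta\ge0$ and $\mu$ is a positive measure with $\int\frac{\lambda}{1+\lambda}\,d\mu<\infty$.

**Theorem 2.1** *Let $f$ be admissible and operator convex, and let the data be feasible. Then $\mathcal F$ has a greatest element $B_+$. It is the unique volume-optimal update, and*

$$\operatorname{rank}\big(f(B_c)-f(B_+)\big)\le k.$$

**Proof.** Let $M=f(B_c)$, and truncate (2.2) to

$$f_j(t)=\alpha t+\beta\frac{jt^2}{j+t}+\int_{(0,j]}\frac{\lambda t^2}{\lambda+t}\,d\mu(\lambda).$$

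The $f_j$ increase to $f$, and the convergence is uniform on compact sets by Dini's theorem. Since $\lambda t^2/(\lambda+t)=\lambda t-\lambda^2t/(\lambda+t)$, we have

$$f_j(t)=\gamma_jt-g_j(t),\qquad \gamma_j=\alpha+\beta j+\int_{(0,j]}\lambda\,d\mu<\infty,$$

with $g_j$ continuous and operator monotone. We consider only $j$ so large that $\gamma_j>0$. Then $f_j$ is strictly increasing and unbounded. Let

$$\mathcal F_j=\{B\succeq0:\ BS=Y,\ f_j(B)\preceq M\}.$$

These sets decrease with $j$ and contain $\mathcal F$.

Fix $j$. The map $\Psi(B)=(M+g_j(B))/\gamma_j$ preserves the order on positive semidefinite matrices, and

$$\Psi(B)-B=(M-f_j(B))/\gamma_j. \tag{2.3}$$

Choose $\tau$ with $f_j(\tau)=\lambda_1(M)$, and iterate the SR1 update:

$$B_0=\tau I,\qquad B_{i+1}=U(\Psi(B_i)).$$

Every $A\in\mathcal F_j$ satisfies $A\preceq B_0$. If every $A\in\mathcal F_j$ satisfies $A\preceq B_i$, then $B_i\succeq0$ and $A\preceq\Psi(A)\preceq\Psi(B_i)$. So Lemma 2.1 applies and gives $A\preceq B_{i+1}$.

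By (2.3), $B_1\preceq\Psi(B_0)\preceq B_0$. As $U$ and $\Psi$ preserve the order, the whole sequence decreases. It therefore has a limit $B^{(j)}$, which satisfies $B^{(j)}S=Y$ and dominates $\mathcal F_j$.

Each matrix $\Psi(B_i)-B_{i+1}$ is positive semidefinite of rank at most $k$, and such matrices form a closed set. By (2.3), $M-f_j(B^{(j)})$ belongs to this set. In particular, $B^{(j)}$ is the greatest element of $\mathcal F_j$.

The matrices $B^{(j)}$ decrease with $j$ and dominate $\mathcal F$. Let $B_+$ be their limit. Then $B_+S=Y$, $B_+$ dominates $\mathcal F$, and $f_j(B^{(j)})\to f(B_+)$. Hence $M-f(B_+)$ is positive semidefinite of rank at most $k$, and $B_+\in\mathcal F$.

By feasibility, $B_+$ is s.p.d. For any other $B\in\mathcal F$, each ordered eigenvalue is at most the corresponding eigenvalue of $B_+$. One of these inequalities is strict, because the traces differ. Thus $\det f(B)<\det f(B_+)$. □

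To treat the sized problem, define the compact set

$$\mathcal K=\{B\succeq0:\ B^p\preceq B_c^p,\ Bs=ty\text{ for some }t\ge0\}.$$

It contains an s.p.d. matrix, since $y^Ts>0$.

**Lemma 2.2** *For every $p>0$, the solutions of* (S$_p$) *are the matrices $\hat B/t$, where $\hat B$ maximizes the determinant over $\mathcal K$ and $\hat Bs=ty$.*

**Proof.** Let $B$ be s.p.d. with $Bs=y$, and put $\delta=\lambda_1(H_c^pB^p)^{1/p}$. Then $B/\delta\in\mathcal K$ and $\det(H_cB/\delta)=\sigma_p(B)^{-n}$. Conversely, let $\hat B\in\mathcal K$ be s.p.d. with $\hat Bs=ty$. Then $t>0$ and $\sigma_p(\hat B/t)^{-n}\ge\det(H_c\hat B)$. These two relations give the claim. □

**Corollary 2.1** *Let $1\le p\le2$.*

*a) If* (P$_p$) *is feasible, then its unique solution is its greatest feasible point, and $B_+^p=B_c^p-vv^T$ for some vector $v$.*

*b) Problem* (S$_p$) *has a unique solution, and $B_+^p=\delta^pB_c^p-vv^T$ for some $\delta>0$ and some vector $v$.*

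**Proof.** Part a) is Theorem 2.1 with $k=1$. In b), operator convexity makes $\mathcal K$ convex. Since $\log\det$ is strictly concave, the maximizer $\hat B$ is unique. It solves (P$_p$) with $y$ replaced by $ty$. Apply a) and take $\delta=1/t$. □

The feasible set of (P$_p$) shrinks as $p$ grows, because $t^\theta$ is operator monotone. So, as $p$ moves from 1 towards 2 and the problem remains feasible, the solution decreases in the Loewner order, starting from the SR1 update. In particular, if $y=As$ for an s.p.d. Hessian $A$ with $A^p\preceq B_c^p$, then $B_+$ lies between $A$ and the SR1 update.

## 3 The $\sigma_2$-Optimal Updates

We now compute the updates for the original ellipsoids. Let $r=B_cs-y$. If $r=0$, the solution of (P$_2$) is $B_c$, so assume $r\ne0$.

Let $d_1,\dots,d_m$ be the distinct eigenvalues of $B_c$ whose eigenspaces are not orthogonal to $r$. Let the columns of the $n\times m$ matrix $E$ be the normalized projections of $r$ onto these eigenspaces. Put

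$$D=\operatorname{diag}(d_i),\qquad \hat r=E^Tr,\qquad \hat s=E^Ts,\qquad \rho_i=2d_i\hat s_i\hat r_i-\hat r_i^2.$$

Then $B_cE=ED$, $r=E\hat r$, and every $\hat r_i>0$. Expanding in the eigenspaces of $B_c$ gives, for real $\omega$,

$$\Phi(\omega):=\|(B_c+\mathrm i\omega I)^{-1}B_cs\|^2-\|(B_c+\mathrm i\omega I)^{-1}y\|^2=\sum_{i=1}^m\frac{\rho_i}{d_i^2+\omega^2}. \tag{3.1}$$

If $\Phi\ge0$, spectral factorization yields a real polynomial $h$ of degree at most $m-1$ such that

$$h(z)h(-z)=\sum_i\rho_i\prod_{j\ne i}(d_j^2-z^2). \tag{3.2}$$

We take $h$ without zeros in $\operatorname{Re}z>0$, or $h=0$ if $\Phi\equiv0$. Define

$$q_i=\frac{h(d_i)}{\hat r_i\prod_{j\ne i}(d_j-d_i)},\qquad X_{ij}=\frac{\delta_{ij}+q_iq_j}{d_i+d_j}, \tag{3.3}$$

where $\delta_{ij}$ is the Kronecker symbol.

**Theorem 3.1** *A symmetric $B$ with $Bs=y$ and $B^2\preceq B_c^2$ exists if and only if $\Phi(\omega)\ge0$ for all real $\omega$. In that case $X$ is s.p.d., and the greatest such matrix is*

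$$B_+=B_c-EX^{-1}E^T,\qquad\text{with}\qquad B_+^2=B_c^2-vv^T,\quad v=EX^{-1}q. \tag{3.4}$$

*Problem* (P$_2$) *is feasible if and only if $\Phi\ge0$ and $X-D^{-1}$ is s.p.d. Its solution is then (3.4).*

**Proof.** Let $x(z)=(D-zI)^{-1}\hat r$ and $\pi(z)=\prod_j(d_j-z)$. For any symmetric $X'$, put $Q'=DX'+X'D-I$. Writing $Q'=(D+zI)X'+X'(D-zI)-I$ gives

$$x(-z)^TQ'x(z)=\sum_i\frac{2d_i(X'\hat r)_i\hat r_i-\hat r_i^2}{d_i^2-z^2}.$$

Therefore

$$X'\hat r=\hat s\iff x(-z)^TQ'x(z)\equiv\sum_i\frac{\rho_i}{d_i^2-z^2}. \tag{3.5}$$

*Necessity.* Let $B$ be symmetric with $Bs=y$ and $B^2\preceq B_c^2$. Put $\Delta=B_c-B$. Since $B\preceq(B^2)^{1/2}\preceq B_c$, we have $\Delta\succeq0$. Also

$$N:=B_c^2-B^2=B_c\Delta+\Delta B_c-\Delta^2\succeq0.$$

If $\Delta u=0$, then $u^TNu=0$, and so $0=Nu=\Delta B_cu$. Thus the kernel and range of $\Delta$ are invariant under $B_c$. The range contains $r=\Delta s$, and hence contains the columns of $E$.

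Let $X'=E^T\Delta^\dagger E$, which is s.p.d. The projection $\Delta\Delta^\dagger$ commutes with $B_c$ and fixes the columns of $E$. Hence

$$X'\hat r=\hat s,\qquad Q'=DX'+X'D-I=E^T\Delta^\dagger N\Delta^\dagger E\succeq0. \tag{3.6}$$

This is a KYP inequality. Setting $z=\mathrm i\omega$ in (3.5) shows that $\Phi\ge0$. For later use, let $W=(\Delta^\dagger)^{1/2}E$. Multiplying $W(W^TW)^{-1}W^T\preceq I$ on both sides by $\Delta^{1/2}$ gives

$$E(X')^{-1}E^T\preceq\Delta. \tag{3.7}$$

*Sufficiency.* Let $\Phi\ge0$. By (3.3), $DX+XD-I=qq^T$. Thus

$$X=\int_0^\infty e^{-\tau D}(I+qq^T)e^{-\tau D}\,d\tau$$

is s.p.d. Lagrange interpolation gives $q^Tx(z)=h(z)/\pi(z)$. So (3.2) and (3.5) imply $X\hat r=\hat s$, and therefore $B_+s=B_cs-r=y$. Moreover,

$$B_c^2-B_+^2=EX^{-1}(XD+DX-I)X^{-1}E^T=vv^T.$$

*Maximality.* Take $B$ and $X'$ as in the necessity part, and write $Q'=GG^T$. By (3.5),

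$$\|x(\mathrm i\omega)^TG\|^2=\Phi(\omega)=|h(\mathrm i\omega)/\pi(\mathrm i\omega)|^2.$$

If $h=0$, then $G=0$ and $X'=X$. Otherwise consider the rational row vector

$$\varphi(z)=\pi(z)\,x(z)^TG/h(z).$$

It has no poles in $\operatorname{Re}z>0$. It has norm 1 on the imaginary axis away from the zeros of $h$, so it has no poles on that axis or at infinity. Hence $\|\varphi\|\le1$ in the right half-plane.

By the necessity half of Pick's theorem [18], the matrix with entries $(1-\varphi(d_i)\varphi(d_j)^T)/(d_i+d_j)$ is positive semidefinite. Now $q_i\varphi(d_i)$ is the $i$-th row of $G$. Multiplying the $(i,j)$ entry by $q_iq_j$ therefore shows that

$$X-X'=\left[\frac{q_iq_j-Q'_{ij}}{d_i+d_j}\right]\succeq0.$$

With (3.7) we get $EX^{-1}E^T\preceq\Delta$, that is, $B\preceq B_+$.

Finally, an s.p.d. solution exists exactly when the greatest solution is s.p.d. By (3.4) this means $X^{-1}\prec D$. □

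The proof shows that every feasible point of (P$_2$) differs from $B_c$ by rank at least $m$, and generically $m=n$. So no rank-two update is even feasible when $m\ge3$. When $m=1$, that is, when $r$ is an eigenvector of $B_c$, formula (3.4) is the SR1 update.

**Corollary 3.1** *Let*

$$\bar t=\inf_{\omega\in\mathbb R}\frac{\|(B_c+\mathrm i\omega I)^{-1}B_cs\|}{\|(B_c+\mathrm i\omega I)^{-1}y\|}.$$

*For $0<t\le\bar t$, let $B(t)$ be the matrix (3.4) with $y$ replaced by $ty$, and let $B(t)=B_c$ if $B_cs=ty$. The values of $t$ for which $B(t)$ is s.p.d. form a nonempty interval. On this interval $\log\det B(t)$ is strictly concave and has a maximizer $t^*$. The solution of* (S$_2$) *is $B(t^*)/t^*$.*

**Proof.** By Theorem 3.1, the conditions $Bs=ty$, $B^2\preceq B_c^2$ are solvable for $t>0$ exactly when $t\le\bar t$, and $B(t)$ is the greatest solution. These conditions are jointly convex in $(t,B)$. Hence $B(t)$ is concave in the Loewner order. The map $t\mapsto B(t)$ is injective, and $\log\det$ is increasing and strictly concave on s.p.d. matrices. This gives the interval and the strict concavity. The maximizer of the determinant over $\mathcal K$ is s.p.d. and is one of the $B(t)$. Lemma 2.2 completes the proof. □

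**Example 3.1** Let $B_c=\operatorname{diag}(3,15)$, $s=(1,0)^T$ and $y=(1,2)^T$. Then $h(z)=42+2z$ and $q=(2,-3)^T$. The solution of (P$_2$) is

$$B_+=\begin{pmatrix}1&2\\2&10\end{pmatrix},\qquad B_c^2-B_+^2=\begin{pmatrix}4&-22\\-22&121\end{pmatrix}.$$

The SR1 update has 13 in place of 10, and is infeasible for (P$_2$).

**Example 3.2** Let $B_c=\operatorname{diag}(1,\nu)$, $s=(1,\nu^{-1/2})^T$ and $y=(2,\nu^{1/2})^T$. The update $\operatorname{diag}(2,\nu)$ has $\sigma_2=\sqrt2$.

Let $B$ solve (S$_1$). The matrix $H_c^{1/2}BH_c^{1/2}$ maps $(1,1)^T$ to $(2,1)^T$, and it has determinant $5/2$ by [5, Theorem 3.1]. Its off-diagonal entry is therefore $-1/6$. So $BH_c$ has an entry $-\sqrt\nu/6$, and $\sigma_2(B)\ge\sqrt{\nu/90}$, which is unbounded in $\nu$.

## 4 A Characterization of Operator Convexity

We next show that the hypothesis of Theorem 2.1 cannot be weakened. The Loewner matrix of $f$ at $t_1,\dots,t_N>0$ has entries

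$$f[t_i,t_j]=\frac{f(t_i)-f(t_j)}{t_i-t_j},$$

read as $f'(t_i)$ when $t_i=t_j$. We need two known results.

- If $f$ is $C^1$ on $(0,\infty)$, then $B\mapsto f(B)$ is $C^1$ on the s.p.d. matrices. Its derivative at $\operatorname{diag}(t_i)$ is entrywise multiplication by the Loewner matrix [17, Section V.3].
- A nonnegative $C^1$ function on $(0,\infty)$ is operator convex if and only if each of its Loewner matrices $L$ satisfies $\xi^TL\xi\le0$ whenever $\sum_i\xi_i=0$ [16, Corollary 2.2].

**Theorem 4.1** *For admissible $f$, the following are equivalent:*

*a) $f$ is operator convex;*

*b) for all $n,k$ and all feasible data, $\mathcal F$ has a greatest element;*

*c) for all $n,k$ and all feasible data, some volume-optimal update $B_+$ satisfies $\operatorname{rank}(f(B_c)-f(B_+))\le k$.*

**Proof.** Theorem 2.1 shows that a) implies b) and c). Suppose that $f$ is not operator convex. Then there are points $t_1,\dots,t_{N-1}>0$ and a vector $\xi$ with

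$$\sum_i\xi_i=0,\qquad \sum_{i,j}\xi_i\xi_jf[t_i,t_j]>0.$$

As $t\to\infty$ we have $f(t)\to\infty$, and hence $t\,f[t_i,t]/f(t)\to1$. So for large $t_N$ we can perturb $\xi$ to satisfy $\sum_{i<N}\xi_if[t_i,t_N]=0$ while keeping the strict inequality.

Let $L$ be the Loewner matrix at $t_1,\dots,t_N$. The vector $(\xi,0)$ and the last unit vector are orthogonal for the form $L$, and the form is positive on each. After scaling, we have vectors $\eta_1,\eta_2\in\mathbb R^N$ with $\eta_i^TL\eta_j=\delta_{ij}$.

Take $n=2N$, $k=n-2$ and $B_0=\operatorname{diag}(t_i)\otimes I_2$. Let $\mathbf 1\in\mathbb R^N$ be the vector of ones. Let the columns of $S$ be a basis of $(\mathbf 1\otimes\mathbb R^2)^\perp$, and put $Y=B_0S$. The symmetric solutions of $BS=Y$ are

$$B(Z)=B_0+\mathbf 1\mathbf 1^T\otimes Z,$$

with $Z$ symmetric of order two. They satisfy

$$f(B(Z))=f(B_0)+L\otimes Z+o(\|Z\|). \tag{4.1}$$

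Put $w=\eta_1\otimes e_1+\eta_2\otimes e_2$, where $e_1,e_2$ are the unit vectors of $\mathbb R^2$. Since $L\eta_1$ and $L\eta_2$ are independent,

$$w^T(L\otimes Z)w=\operatorname{trace}Z,\qquad (L\otimes Z)w=0\ \Longrightarrow\ Z=0. \tag{4.2}$$

Let $R$ be the orthogonal projection onto $w^\perp$. For $\epsilon>0$, define $B_c$ by $f(B_c)=f(B_0)+\epsilon R$. The data are feasible, because $B_0\in\mathcal F$.

Choose any volume-optimal update $B(Z_\epsilon)$, and let $R_\epsilon=f(B_c)-f(B(Z_\epsilon))$. The eigenvalues of $f(B_c)^{-1}R_\epsilon$ lie in $[0,1]$. Comparison with $B_0$ gives

$$\det\big(I-f(B_c)^{-1}R_\epsilon\big)\ge1-O(\epsilon).$$

Hence $R_\epsilon=O(\epsilon)$. As $f^{-1}$ is $C^1$ on $(0,\infty)$, also $Z_\epsilon=O(\epsilon)$.

Let $Z$ be a limit point of $Z_\epsilon/\epsilon$ as $\epsilon\to0$. By (4.1), $R-L\otimes Z\succeq0$. Expanding the inequality $\log\det f(B(Z_\epsilon))\ge\log\det f(B_0)$ gives

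$$\Big(\sum_i\frac{f'(t_i)}{f(t_i)}\Big)\operatorname{trace}Z\ge0.$$

Thus

$$0\le w^T(R-L\otimes Z)w=-\operatorname{trace}Z\le0.$$

It follows that $(R-L\otimes Z)w=0$, and (4.2) gives $Z=0$.

We have shown that $Z_\epsilon/\epsilon\to0$ and $R_\epsilon/\epsilon\to R$, for every choice of the optimal updates. So for small $\epsilon$, every volume-optimal update has $\operatorname{rank}R_\epsilon\ge n-1>k$. Hence c) fails.

To see that b) fails, let $Z'=\theta\operatorname{diag}(1,-1)-\theta^{3/2}I$ with $\theta>0$ small. The matrix $R-L\otimes Z'$ is within $O(\theta)$ of $R$, and its quadratic form at $w$ equals $2\theta^{3/2}$. Taking a Schur complement shows that it is s.p.d. for small $\theta$. Fix such a $\theta<1$.

By (4.1), $B(\epsilon Z')\in\mathcal F$ for small $\epsilon$. A greatest element would be volume-optimal and would satisfy $Z_\epsilon\succeq\epsilon Z'$. In the limit this gives $Z'\preceq0$, which is false. □

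## 5 The $\sigma_p$ Measure for Other Powers

The counterexample above uses $n-2$ secant equations. We do not know whether one equation suffices for every admissible $f$ that is not operator convex. We now show that one suffices for powers, even in the sized problem.

For $x\in\mathbb R^n$, let $B_c=\operatorname{diag}(e^{2x_i})$ and $\bar s=B_c^{1/2}s$. Put

$$\Gamma_{ij}=\frac{\sinh(x_i-x_j)}{\sinh(p(x_i-x_j))},$$

with $\Gamma_{ij}=1/p$ when $x_i=x_j$. The matrices $B\succeq0$ with $B^p\preceq B_c^p$ are

$$B[R]=\big(B_c^{p/2}(I-R)B_c^{p/2}\big)^{1/p},\qquad 0\preceq R\preceq I.$$

The derivative formula of Section 4, applied to $t^{1/p}$, gives

$$H_c^{1/2}B[R]H_c^{1/2}=I-\Gamma\circ R+O(\|R\|^2). \tag{5.1}$$

Define the subspace

$$\mathcal T(x,\bar s)=\{\Gamma\circ(u\bar s^T+\bar su^T):\ u^T\bar s=0\}.$$

A symmetric $Z$ is orthogonal to this subspace exactly when $(\Gamma\circ Z)\bar s$ is a multiple of $\bar s$.

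Let $\mathcal T$ be any subspace of symmetric matrices, and let $R_0\succeq0$. Call the pair $(\mathcal T,R_0)$ *obstructed* if no $R\succeq0$ of rank at most one satisfies

$$\operatorname{trace}R\le\operatorname{trace}R_0,\qquad R-R_0\perp\mathcal T. \tag{5.2}$$

Suppose that $(\mathcal T_\infty,R_0)$ is obstructed, and that each element of $\mathcal T_\infty$ is a limit, as $\nu\to\infty$, of elements of subspaces $\mathcal T_\nu$. Then $(\mathcal T_\nu,R_0)$ is obstructed for large $\nu$. Otherwise the offending matrices $R$, which are bounded, would have a limit point satisfying (5.2) for $\mathcal T_\infty$.

**Lemma 5.1** *Let $\bar s\neq0$, let $(\mathcal T(x,\bar s),R_0)$ be obstructed, and put $y=B[\epsilon R_0]s$. For small $\epsilon>0$, every maximizer $\hat B$ of the determinant over $\mathcal K$ has $\operatorname{rank}(B_c^p-\hat B^p)\ge2$.*

**Proof.** Suppose that, along a sequence $\epsilon\to0$, there are maximizers $B[R_\epsilon]$ with $\operatorname{rank}R_\epsilon\le1$. Since $B[\epsilon R_0]\in\mathcal K$,

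$$\operatorname{trace}R_\epsilon\le-\log\det(I-R_\epsilon)\le-\log\det(I-\epsilon R_0)=\epsilon\operatorname{trace}R_0+O(\epsilon^2).$$

By (5.1), the equation $B[R_\epsilon]s=t_\epsilon y$ gives first $t_\epsilon=1+O(\epsilon)$, and then

$$\big(\Gamma\circ(R_\epsilon-\epsilon R_0)\big)\bar s=(1-t_\epsilon)\bar s+O(\epsilon^2).$$

A limit point of $R_\epsilon/\epsilon$ has rank at most one and satisfies (5.2). This is a contradiction. □

**Lemma 5.2** *If $0<p<1$ or $p>2$, then $(\mathcal T(x,\bar s),R_0)$ is obstructed for some $n$, $x$, $\bar s\neq 0$ and $R_0$.*

**Proof.** First let $p<1$. Take $n=4$, $x=(0,0,\nu,\nu)$ and $\bar s=(1,0,2,0)^T$. As $\nu\to\infty$ we have $\Gamma_{13}\to\infty$. The matrix $\Gamma\circ(u\bar s^T+\bar su^T)/\Gamma_{13}$ tends to the symmetric matrix with zero diagonal blocks and upper right block

$$\begin{pmatrix}2u_1+u_3&u_4\\2u_2&0\end{pmatrix}.$$

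Under the constraint $u_1+2u_3=0$, the three displayed linear forms are still independent. So for the limit subspace, (5.2) fixes $R_{13}$, $R_{14}$ and $R_{23}$. Choose

$$R_0=(1,0,0,1)^T(1,0,0,1)+(0,1,1,0)^T(0,1,1,0).$$

A matrix $R=vv^T$ satisfying (5.2) would need $v_1v_3=0$ and $v_1v_4=v_2v_3=1$. This is impossible, so the limit pair is obstructed.

Now let $p>2$. Take $n=3+\ell$, with $\ell\ge1$ chosen below, and set

$$x_i=i\nu,\quad \bar s_i=e^{(p-1)x_i}\quad(i\le3),\qquad\qquad x_i=i\nu^2,\quad \bar s_i=1\quad(i>3).$$

Put $u_i=\theta_i/\bar s_i$, where $\sum_i\theta_i=0$. For $i\ne j$ we have $\Gamma_{ij}=(1+o(1))e^{-(p-1)|x_i-x_j|}$ as $\nu\to\infty$. Hence $\Gamma\circ(u\bar s^T+\bar su^T)$ tends to

$$T(\theta)=\begin{pmatrix}2\theta_1/p&\theta_1&\theta_1\\ \theta_1&2\theta_2/p&\theta_2\\ \theta_1&\theta_2&2\theta_3/p\end{pmatrix}\oplus\operatorname{diag}(2\theta_i/p)_{i>3}.$$

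Let $\mathcal T_\infty$ consist of these limits. Define $w\in\mathbb R^3$ by

$$w_2=w_3=\sqrt{p/(p-2)},\qquad w_1^2=1+2w_1w_2/p,\quad w_1>0.$$

Take $\theta_1=-w_1w_2$ and $\theta_2=\theta_3=-w_2^2$. For $i>3$ take $\theta_i=-(\theta_1+\theta_2+\theta_3)/\ell$, with $\ell$ so large that $2\theta_i/p<1$. Then $W=I-T(\theta)$ is the direct sum of $ww^T$ and a positive diagonal matrix. Let $R_0$ be the orthogonal projection onto its two-dimensional kernel.

Let $R\succeq0$ satisfy (5.2) for $\mathcal T_\infty$, and put $Z=R-R_0$. Then

$$0\le\operatorname{trace}(WR)=\operatorname{trace}(WZ)=\operatorname{trace}Z\le0.$$

So $WR=0$. Thus $Z$ is supported on the leading $3\times3$ block, and this block annihilates $w$.

In $\mathcal T_\infty$ the values $\theta_1,\theta_2,\theta_3$ are arbitrary, since $\theta_4$ can balance the sum. So $Z\perp\mathcal T_\infty$ gives

$$Z_{11}/p+Z_{12}+Z_{13}=0,\qquad Z_{22}/p+Z_{23}=0,\qquad Z_{33}=0.$$

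The first row of $Zw=0$ becomes $(w_1-w_2/p)Z_{11}=0$. Since $(w_1-w_2/p)^2=1+w_2^2/p^2$, we get $Z_{11}=0$ and $Z_{12}+Z_{13}=0$. The sum of the other two rows becomes $w_2(1-2/p)Z_{22}=0$, so $Z_{22}=Z_{23}=0$. The second row now gives $Z_{12}=0$.

Hence $R=R_0$, which has rank two, and the limit pair is obstructed. In both cases it remains to take $\nu$ large. □

The results for a single secant equation can now be collected.

**Theorem 5.1** *For $p>0$, the following are equivalent:*

1. *$1\le p\le2$.*
2. *In every dimension, each feasible instance of* (P$_p$) *has a solution with $B_+^p=B_c^p-vv^T$ for some $v$.*
3. *In every dimension, each instance of* (S$_p$) *has a solution with $B_+^p=\delta^pB_c^p-vv^T$ for some $\delta>0$ and some $v$.*

*When these statements hold, the solutions are unique. For $p=1$ they are the SR1 and sized SR1 updates. For $p=2$ they are given by Theorem 3.1 and Corollary 3.1.*

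**Proof.** Corollary 2.1 shows that 1 implies 2, 3 and uniqueness. The case $p=1$ is identified in [5].

Suppose that $p\notin[1,2]$, and take the data supplied by Lemmas 5.1 and 5.2. They satisfy $y^Ts>0$, because $B[\epsilon R_0]$ is s.p.d.

If a solution of (S$_p$) had the form in 3, then $\delta^p=\lambda_1(H_c^pB_+^p)$, since $n\ge2$. By Lemma 2.2 and its proof, $B_+/\delta$ would maximize the determinant over $\mathcal K$. This contradicts Lemma 5.1.

Finally, let $\hat B$ be a maximizer over $\mathcal K$, with $\hat Bs=ty$. Problem (P$_p$) with $ty$ in place of $y$ is feasible, and each of its solutions is a maximizer over $\mathcal K$. By Lemma 5.1, none has the form in 2. □

## References

[1] R. FLETCHER. A new variational result for quasi-Newton formulae. *SIAM J. Optim.*, 1:18–21, 1991.

[2] J.E. DENNIS and H. WOLKOWICZ. Sizing and least-change secant methods. *SIAM J. Numer. Anal.*, 30:1291–1314, 1993.

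[3] O. GÜLER, F. GÜRTUNA, and O. SHEVCHENKO. Duality in quasi-Newton methods and new variational characterizations of the DFP and BFGS updates. *Optim. Methods Softw.*, 24:45–62, 2009.

[4] T. KANAMORI and A. OHARA. A Bregman extension of quasi-Newton updates I: An information geometrical framework. arXiv:1010.2847.

[5] H. WOLKOWICZ. Measures for symmetric rank-one updates. *Math. Oper. Res.*, 19:815–830, 1994.

[6] C.M. IP and M.J. TODD. Optimal conditioning and convergence in rank one quasi-Newton updates. *SIAM J. Numer. Anal.*, 25:206–221, 1988.

[7] M.R. OSBORNE and L.P. SUN. A new approach to the symmetric rank-one updating algorithm. Technical report, Australian National University, 1989.

[8] M.G. KREIN. The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications I. *Mat. Sbornik*, 20:431–495, 1947.

[9] W.N. ANDERSON and G.E. TRAPP. Shorted operators II. *SIAM J. Appl. Math.*, 28:60–71, 1975.

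[10] J.C. ENGWERDA, A.C.M. RAN, and A.L. RIJKEBOER. Necessary and sufficient conditions for the existence of a positive definite solution of the matrix equation $X+A^*X^{-1}A=Q$. *Linear Algebra Appl.*, 186:255–275, 1993.

[11] R.E. KALMAN. Lyapunov functions for the problem of Lur'e in automatic control. *Proc. Nat. Acad. Sci. USA*, 49:201–205, 1963.

[12] J.C. WILLEMS. Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Automat. Control*, 16:621–634, 1971.

[13] S. SHMUELI, P. DRINEAS, and H. AVRON. Low-rank updates of matrix square roots. arXiv:2201.13156.

[14] D.S. MACKEY, N. MACKEY, and F. TISSEUR. Structured mapping problems for matrices associated with scalar products. Part I: Lie and Jordan algebras. *SIAM J. Matrix Anal. Appl.*, 29:1389–1410, 2008.

[15] R. BHATIA and T. SANO. Loewner matrices and operator convexity. *Math. Ann.*, 344:703–716, 2009.

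[16] F. HIAI and T. SANO. Loewner matrices of matrix convex and monotone functions. arXiv:1007.2478.

[17] R. BHATIA. *Matrix Analysis.* Springer, New York, 1997.

[18] J. AGLER and J.E. McCARTHY. *Pick Interpolation and Hilbert Function Spaces.* American Mathematical Society, Providence, RI, 2002.
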